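# Four skew-symmetric matrices suffice: dimension-independent universal approximation by GFINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GENERIC formalism informed neural networks (GFINNs) of Zhang, Shin and Karniadakis enforce the laws of thermodynamics through constant skew-symmetric matrices. Their universal approximation theorem uses $d-1$ matrices per module in dimension $d$. We ask how many are needed to approximate the vector field, energy and entropy of a system uniformly. We prove that two matrices suffice near any non-equilibrium state. In even dimensions, four suffice on every compact set that avoids a certain surface. In any dimension, four suffice on all compact sets once at most four idle coordinates are appended. The model then has nine scalar network outputs, whatever $d$ is. We also prove two lower bounds. Approximating the gradient of the energy or of the entropy as well requires at least $d-1$ matrices between the two modules. For large $d$, the exceptional surface cannot be replaced by a closed set of smaller dimension.

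## 1. Introduction

Models of dynamical systems learned from data are more reliable when physical laws are built into them. For isolated dissipative systems, these laws are expressed by the GENERIC formalism [2], in which an energy $E$ and an entropy $S$ drive the dynamics through two matrix-valued generators $L$ and $M$. GFINNs [1] satisfy the required conditions exactly. Each generator is assembled from the products of $K$ constant skew-symmetric matrices with the gradient of a scalar network.

The number $K$ governs the cost of the architecture. In [1] it is assumed to be at least the rank of the generator, and universality is proved with $K=d-1$. However, all the experiments there use five matrices for $L$ and four for $M$, including a double pendulum whose Poisson matrix has rank eight. That generator cannot be learned by such a model. On the other hand, the generators are not observed. The model is trained on trajectories and judged by its trajectories and by the values of its energy and entropy.

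Our goal is to determine how many matrices are needed for these quantities. Counting functions suggests about $d$, since an energy-conserving vector field has $d-1$ free components. The count is correct when $E$ and $S$ are prescribed (Corollary 2). We show that it fails when they are learned, even if they must stay uniformly close to the truth (Theorems 1 and 2).

The idea is to wrinkle the energy. A uniformly small perturbation turns its gradient so that a single matrix maps it to a multiple of the desired vector field, up to a small error. This works everywhere except in thin, pairwise disjoint slabs, and there the other module takes over through a perturbation of the entropy. The resulting gradients are far from the true ones, which is unavoidable (Theorem 3).

Several existing works are related. The networks of [3] impose the GENERIC conditions by penalties, and those of [4] by constant tensors. Gruber et al. [5] proved universal approximation whenever $\nabla E,\nabla S\ne0$, using $O(d^2)$ scalar network outputs, and noted that quadratic growth is necessary for parameterizing the generators. We work under the same nondegeneracy condition and reach a bounded number of outputs, because we do not approximate the generators. Later uses of GFINNs [6, 7] rely on the approximation theorem of [1]. It is classical that a given field can be written with low-rank generators [8], but their entries contain the field itself, so no functions are saved.

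Our construction borrows from Nash's corrugations [9] and from the wrinkling of Eliashberg and Mishachev [10], in which a differential condition fails only in small disjoint regions. Approximate representations of vector fields by a few potentials also appear in work on Clebsch maps [11].

Section 2 fixes the setting. The approximation theorems are proved in Section 3 and the lower bounds in Section 4. Section 5 returns to the benchmark problems of [1].

## 2. Problem Setup

### 2.1 The GENERIC formalism

A *system* consists of smooth $L,M,E,S$ on an open set $U\subset\mathbb R^d$ such that

$$L^\top=-L,\qquad M^\top=M\succeq0,\qquad L\nabla S=M\nabla E=0,\qquad \nabla E\neq0,\quad\nabla S\ne0 .$$

As in [1, 5], the Jacobi identity is not imposed. The vector field is $F=L\nabla E+M\nabla S$. It satisfies $F\cdot\nabla E=0$ and $\sigma:=F\cdot\nabla S\ge0$, and it vanishes wherever $\nabla E$ and $\nabla S$ are parallel.

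Let $\Pi$ be the orthogonal projection onto $\nabla E^\perp$. For $\delta>0$, replacing $M$ by $M+\delta\Pi$ gives a system with the same $E,S$ and with field

$$F_\delta=F+\delta\,\Pi\nabla S,\qquad F_\delta\cdot\nabla S>0\ \text{ wherever } F\ne0. \tag{2.1}$$

### 2.2 GFINNs

A GFINN of *size* $(K_L,K_M)$ has constant skew-symmetric matrices $V_1,\dots,V_{K_L}$ and $W_1,\dots,W_{K_M}$, scalar networks $E_{\rm NN},S_{\rm NN}$, and triangular matrix-valued networks $T_L,T_M$. Let $Q_S$ have rows $(V_i\nabla S_{\rm NN})^\top$ and let $Q_E$ have rows $(W_j\nabla E_{\rm NN})^\top$. The model is

$$F_{\rm NN}=Q_S^\top B^LQ_S\,\nabla E_{\rm NN}+Q_E^\top B^MQ_E\,\nabla S_{\rm NN},\qquad B^L=T_L^\top-T_L,\quad B^M=T_M^\top T_M. \tag{2.2}$$

It involves $2+\binom{K_L}2+\binom{K_M+1}2$ scalar network outputs. We use the $\tanh$ activation, so networks are smooth and can approximate any smooth function, together with its gradient, uniformly on compact sets [12]. Their widths are unrestricted. We write $\mathcal V=\operatorname{span}\{V_i\}$ and $\mathcal W=\operatorname{span}\{W_j\}$.

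Following [1], *Case 2b* is the setting in which everything is learned. In *Case 2a* one sets $E_{\rm NN}=E$ and $S_{\rm NN}=S$.

**Definition 1.** A system is *approximable* on a compact set $\Omega\subset U$ with a given size if, for every $\epsilon>0$, some GFINN of that size satisfies

$$\|F_{\rm NN}-F\|+|E_{\rm NN}-E|+|S_{\rm NN}-S|<\epsilon\quad\text{on }\Omega .$$

A size is *locally universal* if every system in dimension $d$ is approximable on some closed ball around each point where $F\ne0$.

By Grönwall's inequality, approximability gives uniform approximation of trajectories over bounded time intervals, as long as they stay in a compact subset of the interior of $\Omega$.

## 3. Universal Approximation with Few Matrices

### 3.1 Attainable vectors

We first reduce the problem to the choice of two functions. Fix the matrices and smooth functions $\tilde E,\tilde S$ on $U$, and write $e=\nabla\tilde E$ and $s=\nabla\tilde S$. A vector is *attainable* at $z$ if it is the value of (2.2), formed with $e(z)$ and $s(z)$, for some skew-symmetric $B^L$ and some $B^M\succeq0$.

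**Lemma 1.** *The zero vector is attainable, and so are*

$$we\qquad\text{if } w\in\mathcal W,\ \ s\cdot we>0, \tag{M}$$

$$vs-\frac{e\cdot vs}{e\cdot v's}\,v's\qquad\text{if } v,v'\in\mathcal V,\ \ e\cdot v's\ne0. \tag{L}$$

*Suppose that at each point of a compact set $\Omega$ some attainable vector is at distance less than $\epsilon$ from $F$. Then there are GFINNs with these matrices such that $\|F_{\rm NN}-F\|<\epsilon$ on $\Omega$ and $E_{\rm NN},S_{\rm NN}$ are arbitrarily close to $\tilde E,\tilde S$ there.*

*Proof.* For (M), take the friction matrix $(we)(we)^\top/(s\cdot we)$. For (L), take the Poisson matrix $[(vs)(v's)^\top-(v's)(vs)^\top]/(e\cdot v's)$. In each case the other generator is zero.

A pair $(B^L,B^M)$ with error below $\epsilon$ at one point has error below $\epsilon$ nearby. The output is linear in this pair, and the admissible pairs form a convex set. A partition of unity therefore gives continuous $B^L,B^M$ with error below $\epsilon$ on $\Omega$. After adding a small multiple of the identity, $B^M$ has a continuous Cholesky factor. Finally, we approximate the triangular factors uniformly, and $\tilde E,\tilde S$ together with their gradients, by networks. ∎

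### 3.2 Wrinkling the energy

We work under the following assumption, which is verified in Sections 3.4 and 3.5.

**Assumption 1.** The set $\Omega\subset U$ is compact and $\sigma>0$ on it. Near $\Omega$ there are smooth maps $w(z)\in\mathcal W$ and $\xi(z)\in\mathbb R^d$ with $w\xi=F$.

By skew-symmetry,

$$\xi\cdot F=0,\qquad \xi\cdot w\nabla E=-F\cdot\nabla E=0. \tag{3.1}$$

The construction has a large parameter $\Lambda\ge1$ and a small length $\ell$. We set $\mu=1/\log(1/\ell)$ and $g=\mu\ell$, so that $\ell^2\ll g\ll\ell$. All estimates are for $\ell$ sufficiently small depending on $\Lambda$. The constants $c,C$ and those in $O(\cdot)$ are independent of both parameters. The symbol $o(1)$ denotes a quantity tending to zero uniformly on $\Omega$ as $\ell\to0$ with $\Lambda$ fixed.

We cover $\Omega$ by ellipsoids that are long in the direction of $F$. For $z\in\Omega$, let $P_z$ be the orthogonal projection onto $F(z)^\perp$ and put

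$$|u|_z^2=\|u\|^2+\Lambda^2\|P_zu\|^2 .$$

For small $\ell$ we have $|\cdot|_z\le2|\cdot|_{z'}$ whenever $\|z-z'\|\le8\ell$. Choose a maximal finite set $\{z_j\}\subset\Omega$ with $|z_i-z_j|_{z_j}\ge\ell$ for all $i\ne j$, and let

$$B_j(t)=\{z:|z-z_j|_{z_j}\le t\ell\}.$$

By maximality, the sets $B_j(2)$ cover $\Omega$. The centers of those $B_i(4)$ that meet $B_j(4)$ lie in $B_j(12)$ and are $\ell/2$-separated in the norm $|\cdot|_{z_j}$. Comparing volumes, there are at most $N=49^d$ of them.

Rescaling fixed bump functions gives $\chi_j,\psi_j$ with values in $[0,1]$. We take $\chi_j=1$ on $B_j(2)$ with support in $B_j(3)$, and $\psi_j=1$ on $B_j(3)$ with support in $B_j(4)$. They satisfy

$$|u\cdot\nabla\chi_j|+|u\cdot\nabla\psi_j|\le C|u|_{z_j}/\ell\qquad\text{for all } u\in\mathbb R^d. \tag{3.2}$$

Let $\theta=1/(20N)$, and let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Fix a smooth 1-periodic function $h$ with $h'(t)=1$ for $\langle t\rangle\ge\theta$. With $\xi_j=\xi(z_j)$ and phases $c_j$ to be chosen, define

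$$\vartheta_j(z)=\frac{\xi_j\cdot(z-z_j)}{g}+c_j,\qquad \tilde E=E+\Lambda g\sum_j\chi_j\,h(\vartheta_j). \tag{3.3}$$

We also define the sets

$$\Sigma_j=\{z\in B_j(4):\langle\vartheta_j\rangle\le2\theta\},\qquad \Sigma_j^0=\{z\in B_j(3):\langle\vartheta_j\rangle\le\theta\}.$$

Each is a stack of parallel slabs. We call the sets $\Sigma_j^0$ the *cores*.

**Lemma 2.** *The phases can be chosen so that the sets $\Sigma_j$ are pairwise disjoint. On $\Omega$, the gradient $e=\nabla\tilde E$ satisfies*

$$e=\nabla E+a\xi+o(1),\qquad |F\cdot e|\le C\Lambda\mu, \tag{3.4}$$

*where $|a|\le C\Lambda$ everywhere and $a\ge\Lambda$ outside the cores.*

*Proof.* On $B_i(4)\cap B_j(4)$, the oscillation of $\vartheta_i-\vartheta_j$ is at most $8\ell\|\xi_i-\xi_j\|/g\le C\ell/\mu<\theta$. Hence $\Sigma_i\cap\Sigma_j=\emptyset$ as soon as $\langle\vartheta_i-\vartheta_j\rangle>5\theta$ at one point of that intersection. We choose the phases one at a time. Each earlier neighbor excludes a set of values $c_j\in\mathbb R/\mathbb Z$ of measure $10\theta$. Since $10\theta N<1$, a choice remains.

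Differentiating (3.3) gives $e=\nabla E+a\xi+r$, where $a=\Lambda\sum_j\chi_jh'(\vartheta_j)$ and

$$r=\Lambda\sum_j\chi_jh'(\vartheta_j)(\xi_j-\xi)+\Lambda g\sum_jh(\vartheta_j)\nabla\chi_j .$$

Each sum has at most $N$ nonzero terms. Outside the cores, $a=\Lambda\sum_j\chi_j\ge\Lambda$. The first part of $r$ is $O(\Lambda\ell)$, and by (3.2) the second is $O(\Lambda^2\mu)$. The product of the second part with $F$ is $O(\Lambda\mu)$, because $|F(z)|_{z_j}\le2\|F(z)\|$ for $z\in\Omega\cap B_j(4)$. Since $F\cdot e=F\cdot r$, this proves (3.4). ∎

Outside the cores we now have

$$u:=we/a=F+O(1/\Lambda). \tag{3.5}$$

By (M), this vector is attainable provided that $s\cdot u>0$.

### 3.3 Correcting the entropy

It remains to choose $\tilde S$ so that (L) works inside the cores while $s\cdot u$ stays positive outside them. Either of the following conditions is enough. The first uses fewer matrices, and the second can be arranged globally.

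**Assumption 2.** We have $\mathcal W\subset\mathcal V$, and at each point of $\Omega$ some $v'\in\mathcal V$ satisfies $\nabla E\cdot v'\xi\ne0$.

**Assumption 3.** At each point of $\Omega$ there is an invertible $v\in\mathcal V$ such that $\nabla E$ and $\xi$ are linearly independent as linear functionals on the subspace $\mathcal V\eta$, where $\eta=v^{-1}F$.

**Proposition 1.** *Suppose that Assumption 1 holds, together with Assumption 2 or 3. For every $\epsilon>0$ there are smooth $\tilde E,\tilde S$, within $\epsilon$ of $E,S$ on $U$, such that at each point of $\Omega$ some attainable vector is at distance less than $\epsilon$ from $F$.*

*Proof.* We take $\tilde E$ from Lemma 2, with $\Lambda$ large and then $\ell$ small.

*Under Assumption 2.* Fix a smooth 1-periodic $\kappa$ with $\kappa'(t)=1$ for $\langle t\rangle\le\theta$ and $\kappa(t)=0$ for $\langle t\rangle\ge2\theta$. Put

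$$\tilde S=S+\Lambda^2g\sum_j\psi_j\,\kappa(\vartheta_j).$$

The summands are supported in the disjoint sets $\Sigma_j$. As in Lemma 2, $s=\nabla S+b\xi+o(1)$, where $|b|\le C\Lambda^2$ everywhere and $b=\Lambda^2$ on the cores. By (3.1), the coefficient $b$ drops out of the product

$$s\cdot we=a\sigma+\nabla S\cdot w\nabla E+o(1). \tag{3.6}$$

Outside the cores this is positive for large $\Lambda$, so (3.5) is attainable.

At a point of a core, choose $v'\in\mathcal V$ with $\|v'\|\le1$ and $|\nabla E\cdot v'\xi|\ge c$. The constant $c>0$ is uniform by compactness. Then

$$e\cdot v's=\Lambda^2\,\nabla E\cdot v'\xi+O(\Lambda),$$

while $e\cdot ws=O(\Lambda)$ by (3.6). Since $s/\Lambda^2=\xi+O(\Lambda^{-2})$, the vector (L) with $v=w/\Lambda^2$ equals $F+O(1/\Lambda)$.

*Under Assumption 3.* For fixed $v$ the condition is open in $z$, so finitely many matrices $v$ serve all of $\Omega$ with uniform constants. Thus for each $j$ there are $v_j\in\mathcal V$ and $\eta_j$, of norm at most $C$, with $v_j\eta_j=F(z_j)$ and

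$$\max_{v'\in\mathcal V,\ \|v'\|\le1}\big|(\nabla E(z_j)+t\xi_j)\cdot v'\eta_j\big|\ge c(1+|t|)\qquad\text{for all } t\in\mathbb R. \tag{3.7}$$

Fix a smooth 1-periodic $k$ with $k(t)=1$ for $\langle t\rangle\le\theta$ and $k(t)=0$ for $\langle t\rangle\ge2\theta$. Put

$$\tilde S=S+\sqrt\Lambda\sum_j\psi_j\,k(\vartheta_j)\,\lambda_j,\qquad \lambda_j(z)=\eta_j\cdot(z-z_j).$$

The summands again have disjoint supports. Since $\eta_j\cdot F(z_j)=\eta_j\cdot v_j\eta_j=0$, the shape of the ellipsoids gives $|\lambda_j|\le C\ell/\Lambda$ on $B_j(4)$.

**Claim.** *For large $\Lambda$, we have $s\cdot u>0$ at all points of $\Omega$ outside the cores.*

*Proof of Claim.* Consider such a point lying in $\Sigma_j$. By (3.5), $|u|_{z_j}\le C$ and $u\cdot\eta_j=O(1/\Lambda)$. Hence (3.2) gives $|u\cdot\nabla\psi_j|\le C/\ell$. Next, (3.4) gives

$$u\cdot\xi=-\frac{e\cdot w\xi}{a}=-\frac{e\cdot F}{a}=O(\mu).$$

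As $\xi_j-\xi=O(\ell)$, it follows that $|u\cdot\nabla\vartheta_j|\le C\mu/g=C/\ell$. The product rule now yields

$$\big|u\cdot\nabla\big(\psi_jk(\vartheta_j)\lambda_j\big)\big|\le\frac C\ell\cdot\frac{C\ell}\Lambda+\frac C\Lambda=O(1/\Lambda).$$

At most one summand is active at any point. Therefore $s\cdot u=\sigma+O(\Lambda^{-1/2})>0$. ∎

By the claim, (3.5) is attainable outside the cores. On $\Omega\cap\Sigma_j^0$ we have

$$\hat s:=s/\sqrt\Lambda=\eta_j+O(\Lambda^{-1/2}),\qquad e=\nabla E(z_j)+a\xi_j+o(1).$$

The vector $v_j\eta_j=F(z_j)$ is orthogonal to $\nabla E(z_j)$ and to $\xi_j$, so $|e\cdot v_j\hat s|\le C(1+|a|)\Lambda^{-1/2}$. By (3.7), some $v'\in\mathcal V$ with $\|v'\|\le1$ has $|e\cdot v'\hat s|\ge c(1+|a|)/2$. The vector (L) with $v=v_j/\sqrt\Lambda$ is therefore

$$v_j\hat s-\frac{e\cdot v_j\hat s}{e\cdot v'\hat s}\,v'\hat s=F+O(\Lambda^{-1/2}).$$

In both cases, $\tilde E-E$ and $\tilde S-S$ tend uniformly to zero as $\ell\to0$. ∎

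For fixed $\Lambda$, these perturbations have size at most a constant times $\ell$, and gradients at most a constant times $\log(1/\ell)$. The energy and entropy in Theorems 1 and 2 can therefore be approximated in every Hölder norm of exponent less than one.

### 3.4 Local approximation with two matrices

**Theorem 1.** *Let $d\ge3$. The size $(2,1)$ is locally universal for even $d$, and the size $(2,2)$ for odd $d$. In both cases the two modules use only two distinct matrices between them, and these do not depend on $\epsilon$.*

*Proof.* Let $f_0=F(z_0)\ne0$ and $e_0=\nabla E(z_0)$, and take a unit vector $\xi_0$ orthogonal to both. Let $J_2=e_0\xi_0^\top-\xi_0e_0^\top$. Let $J_1$ be the sum of $f_0\xi_0^\top-\xi_0f_0^\top$ and an invertible skew-symmetric block. The block acts on $\{f_0,\xi_0\}^\perp$ for even $d$, and on $\{f_0,\xi_0,e_0\}^\perp$ for odd $d$. Then $J_1\xi_0=f_0$ and $J_2\xi_0=e_0$. Put $\mathcal V=\operatorname{span}\{J_1,J_2\}$.

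For even $d$, $J_1$ is invertible and we put $\mathcal W=\mathbb RJ_1$. For odd $d$, we put $\mathcal W=\mathcal V$. In that case $J_1$ has range $e_0^\perp$, so $(\tau,\xi)\mapsto(J_1+\tau J_2)\xi$ is a submersion at $(0,\xi_0)$.

In either case, there are smooth $w(f)\in\mathcal W$ and $\xi(f)$ on an open neighborhood $O\not\ni0$ of $f_0$, with $w(f)\xi(f)=f$ and $\xi(f_0)=\xi_0$. Shrink $O$ and choose a closed ball $\Omega$ around $z_0$ so that $F(\Omega)\subset O$ and $\nabla E(z)\cdot J_2\xi(f)\ne0$ on $\Omega\times O$. For small $\delta$, the system (2.1) satisfies Assumptions 1 and 2 on $\Omega$. Proposition 1 and Lemma 1 complete the proof. ∎

### 3.5 Global approximation with four matrices

To satisfy Assumption 3 at all points, we need a small space of matrices whose inverses span a large space. The polynomial argument below is of the kind used in phase retrieval [13].

**Lemma 3.** *Let $d=2m\ge4$. Every invertible skew-symmetric $J$ lies in a space $\mathcal V$ of skew-symmetric matrices, of dimension at most four, with the following property. If $f\ne0$ and $p\cdot v^{-1}f=0$ for all invertible $v\in\mathcal V$, then $p\in\mathbb Rf$.*

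*Proof.* The property is preserved by congruences $v\mapsto AvA^\top$, and all invertible skew-symmetric matrices are congruent. It is thus enough to find one such space.

Identify $\mathbb R^d$ with $\mathbb C^m$, so that $x\cdot y=\operatorname{Re}x^*y$. For $t\in\mathbb C$, define a Hermitian matrix $H_t$ by

$$x^*H_tx=\sum_{k=1}^{m-1}|x_{k+1}-tx_k|^2 .$$

It is a combination of four fixed Hermitian matrices with coefficients $1,\operatorname{Re}t,\operatorname{Im}t,|t|^2$. Let $\mathcal V$ be the real span of the skew-symmetric operators $iH_t$.

The kernel of $H_t$ is spanned by $\gamma_t=(1,t,\dots,t^{m-1})^\top$. Hence $H=H_0+H_1$ is positive definite. Diagonalizing $H_t$ and $H$ simultaneously shows that

$$\delta(H_t+\delta H)^{-1}\to\frac{\gamma_t\gamma_t^*}{\gamma_t^*H\gamma_t}\qquad\text{as }\delta\downarrow0 .$$

Applying the hypothesis to $v=i(H_t+\delta H)$, we find that $(p^*\gamma_t)\overline{(f^*\gamma_t)}$ is real for all $t\in\mathbb C$. The rational function $p^*\gamma_t/f^*\gamma_t$ then takes only real values, so it is a real constant. Thus $p\in\mathbb Rf$. ∎

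For an invertible skew-symmetric $J$, define

$$Z_J=\{z\in U: F(z)\ne0\ \text{ and }\ J\nabla E(z)\in\mathbb RF(z)\}.$$

**Theorem 2.** *Let $d\ge4$ be even, and let $J$ and $\mathcal V$ be as in Lemma 3.*

1. *Every system is approximable with size $(4,1)$ on every compact set $\Omega\subset U\setminus Z_J$, using four fixed matrices that span $\mathcal V$, with $W_1=V_1=J$.*
2. *For a given system and almost every $J$, the set $Z_J$ is empty or a two-dimensional submanifold. For almost every $J$ it also misses any prescribed countable union of submanifolds of dimension less than $d-2$, such as countably many trajectories.*

*Proof.* (1) Let $\Omega'=\{z\in\Omega:\|F(z)\|\ge\epsilon\}$. On $\Omega\setminus\Omega'$ the zero vector is accurate enough, whatever $\tilde E$ and $\tilde S$ are. By Lemma 1 and Proposition 1, it suffices to verify Assumptions 1 and 3 on $\Omega'$ for the system (2.1) with small $\delta$.

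Assumption 1 holds with $w=J$ and $\xi=J^{-1}F_\delta$. For small $\delta$, the vectors $F_\delta$ and $J\nabla E$ are independent throughout $\Omega'$. Fix a point and write $f=F_\delta$ there. Some $v''\in\mathcal V$ has $v''\xi\notin\mathbb Rf$, since otherwise all the vectors $v^{-1}f$ would lie on the line $\mathbb R\xi$, contrary to Lemma 3.

By that lemma, neither of the rational functions

$$v\mapsto(J\nabla E)\cdot v^{-1}f,\qquad v\mapsto(v''\xi)\cdot v^{-1}f$$

vanishes identically on $\mathcal V$. Choose an invertible $v$ at which both are nonzero, and let $\eta=v^{-1}f$. Then

$$\nabla E\cdot J\eta\ne0,\qquad \xi\cdot J\eta=-f\cdot\eta=0,\qquad \xi\cdot v''\eta\ne0 .$$

This gives Assumption 3.

(2) Over $\{F\ne0\}$, the spaces $\{\nabla E,F\}^\perp$ form a vector bundle of rank $d-2$. The set $Z_J$ is the zero set of the component of $J\nabla E$ in this bundle. As $J$ varies, $J\nabla E$ depends linearly on $J$ and takes every value in $\nabla E^\perp$. Both statements follow from the parametric transversality theorem. ∎

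The set $\Omega$ may contain equilibria. Moreover, the surface disappears if the state is padded slightly.

**Corollary 1.** *Take a system in any dimension $d$, and choose $n\in\{3,4\}$ with $d+n$ even. Extend it to $U\times\mathbb R^n$ by coordinates $y$ with $\dot y=0$, on which $L,M,E,S$ do not depend. The extended system is approximable with size $(4,1)$ on every compact set.*

*Proof.* We have $\dim(U\times\{0\})<d+n-2$, so $Z_J$ misses $U\times\{0\}$ for almost every $J$. Since $Z_J$ is invariant under translations in $y$, it is then empty. ∎

## 4. Lower Bounds

In this section the matrices are arbitrary and may change with the accuracy.

### 4.1 Accurate gradients require many matrices

Put $\rho=\max(K_L-1,0)+K_M$. Near $(1,0,\dots,0)$, consider

$$E=\tfrac12\|z\|^2,\qquad S=\sum_{j=1}^d\exp(z_j),\qquad F=\sum_{j=2}^d\exp(z_j^2)\,(z_1\partial_j-z_j\partial_1). \tag{4.1}$$

Here $F\cdot\nabla E=0$ and $\sigma>0$. Thus (4.1) is a system with $L=0$ and the rank-one friction matrix $M=FF^\top/\sigma$.

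**Theorem 3.** *Suppose that a sequence of GFINNs of size $(K_L,K_M)$ satisfies $(F_n,E_n,S_n)\to(F,E,S)$ uniformly on a closed ball, for the system (4.1). Then $K_M\ge1$. If in addition $\nabla E_n\to\nabla E$ uniformly, or $\nabla S_n\to\nabla S$ uniformly, or $K_L\le1$, then $\rho\ge d-1$.*

*Proof.* For an interior point $z$, let $z_n$ maximize $E_n-E-\|\cdot-z\|^2$ on the ball. Then $z_n\to z$ and $\nabla E_n(z_n)\to\nabla E(z)$. The same device applies to $S_n$. If $K_M=0$, then $F_n\cdot\nabla S_n=0$, and we obtain the contradiction $\sigma=0$.

Now suppose $\rho\le d-2$. At gradients $(e,s)$, the output of (2.2) lies in the span of

$$W_je\qquad\text{and}\qquad(e\cdot V_js)V_is-(e\cdot V_is)V_js. \tag{4.2}$$

The vectors of the second kind lie in $\mathcal Vs\cap e^\perp$ and vanish if $\mathcal Vs\subset e^\perp$. Hence the span has dimension at most $\rho$.

The matrix whose columns are (4.2) and $e$ has polynomial entries of degree at most three, and its maximal rank is less than $d$. Choose a minor of that order which is not identically zero. Border it with one further row and with a variable column $f$. The resulting determinant is $p(e,s)\cdot f$, where $p$ is a nonzero polynomial vector of degree at most $3d$, orthogonal to $e$ and to every output. If $K_L\le1$, then $p$ does not depend on $s$.

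For the $n$-th network, normalize the coefficients of this vector and pass to a convergent subsequence. The limit $p$ is nonzero and satisfies $p\cdot e\equiv0$. Under each of the three hypotheses, evaluation at the points $z_n$ associated with $E_n$ or with $S_n$ gives

$$p(\nabla E,\nabla S)\cdot F=0\qquad\text{on the ball.}$$

The $3d$ functions $z_j,\exp(z_j),\exp(z_j^2)$ are algebraically independent. Therefore $e_1p_j-e_jp_1\equiv0$ as polynomials in $(e,s)$ for all $j$. Together with $p\cdot e\equiv0$, this forces $p=0$, a contradiction. ∎

We can now give the exact local thresholds.

**Corollary 2.** *Let $d\ge3$.*

1. *In Case 2a, a size is locally universal if and only if $K_M\ge1$ and $\rho\ge d-1$.*
2. *In Case 2b with $d$ even, a size is locally universal if and only if $K_M\ge d-1$, or $K_M\ge1$ and $K_L\ge2$.*

*Proof.* Necessity follows from Theorem 3. For sufficiency in (1), take a point with $F\ne0$, where $e=\nabla E$ and $s=\nabla S$ are independent. The vectors $W_je\in e^\perp$ and $V_is\in s^\perp$ can be prescribed freely at this point. Arrange that $s\cdot W_1e\ne0$ and, if $K_L\ge1$, that $e\cdot V_1s\ne0$. Let the remaining $\rho-1$ vectors span $\{e,s\}^\perp$.

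The vectors (4.2) then span $\nabla E^\perp$ at the point, and hence on a small ball. There $F_\delta$ is the sum of an output of the Poisson module and a vector $we$ with $w\in\mathcal W$. Since $s\cdot we=s\cdot F_\delta>0$, it is attainable. We conclude by the proof of Lemma 1, leaving $E$ and $S$ unchanged. Sufficiency in (2) follows from this argument and Theorem 1. ∎

### 4.2 The exceptional surface is necessary

**Theorem 4.** *Let $d\ge3K_L+K_M+2$ and $d\ge3$. There is a system with nowhere vanishing field on a bounded open set $U\subset\mathbb R^d$ with the following property. For every relatively closed $Z\subset U$ of Hausdorff dimension less than two, the system fails to be approximable with size $(K_L,K_M)$ on some compact subset of $U\setminus Z$.*

In particular, dimension two in Theorem 2 is optimal for all even $d\ge16$.

To prepare for the proof, we record the algebraic constraints on a GFINN at one point. Let $P$ denote the list of its matrices. Write $V_\alpha=\sum_i\alpha_iV_i$, $W_\beta=\sum_j\beta_jW_j$ and $q(e,s)=(e\cdot V_is)_i$. Let $\mathcal A_{P,f}$ be the set of $(e,s,\alpha,\beta)$ with $\|e\|=1$ such that

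$$f=V_\alpha s+W_\beta e,\qquad f\cdot e=0,\qquad \big[\alpha=0\ \text{ or }\ q(e,s)\ne0\big],\qquad \big[\beta=0\ \text{ or }\ f\cdot s>0\big].$$

Where $f=F_{\rm NN}(z)\ne0$, we have $\nabla E_{\rm NN}\ne0$, and the network determines a point of $\mathcal A_{P,f}$ depending continuously on $z$:

$$e=\frac{\nabla E_{\rm NN}}{\|\nabla E_{\rm NN}\|},\qquad s=\nabla S_{\rm NN},\qquad \alpha=B^Lq(\nabla E_{\rm NN},s),\qquad \beta=\|\nabla E_{\rm NN}\|\,B^MQ_Es. \tag{4.3}$$

The last constraint holds because $f\cdot s=(Q_Es)^\top B^M(Q_Es)$ and $B^M\succeq0$.

**Lemma 4.** *Let $d$ be as in Theorem 4. Let $f\ne0$ be a regular value of $(\alpha,s)\mapsto V_\alpha s$, and let $\mathbb S$ be the unit sphere of $f^\perp$. No continuous map $\mathbb S\to\mathcal A_{P,f}$ has an $e$-component of degree one.*

*Proof.* We use the following variant of the Borsuk–Ulam theorem, with $n=d-2$.

**Claim.** *Let $\phi:\mathbb S^n\to\mathbb S^n$ have degree one, and let $\Psi:\mathbb S^n\times\mathbb S^n\to\mathbb R^n$ be continuous with $\Psi(x',x)=-\Psi(x,x')$. Then $\phi(x')=-\phi(x)$ and $\Psi(x,x')=0$ for some $x,x'$.*

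*Proof of Claim.* Unordered pairs of distinct points form a manifold of dimension $2n$. Over it, $(\phi(x),\phi(x'),\Psi(x,x'))$ defines a section of a bundle with fiber $\mathbb S^n\times\mathbb S^n\times\mathbb R^n$. Solutions are its intersections with the subbundle $\{(y,-y,0)\}$, which has codimension $2n$.

Deform $\phi$ to the identity, and deform $\Psi$ linearly to the first $n$ coordinates of $x-x'$. By uniform continuity, all solutions stay a fixed distance from the diagonal. The intersection number modulo two is therefore unchanged. At the end there is exactly one solution, the pair of poles, and it is transverse. ∎

Suppose the map in the lemma exists, and mark its values at $x'$ by primes. Apply the claim to $\phi=e$ and

$$\Psi=\big(\alpha-\alpha',\ \ \beta-\beta',\ \ q(e,s)-q(e',s'),\ \ (s'\cdot V_is)_i\big),$$

which has $3K_L+K_M\le n$ components. At a solution, $e'=-e$, so $2f=V_\alpha(s+s')$ and $f\cdot(s+s')=0$. This forces $\beta=0$. Hence $V_\alpha s=V_\alpha s'=f$ and $\alpha\ne0$.

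The vector $s-s'$ lies in $\ker V_\alpha$, so it is orthogonal to the range of $V_\alpha$. By the last block of $\Psi$, it is also orthogonal to every $V_is$. Together these span $\mathbb R^d$, because $f$ is a regular value. Thus $s=s'$. The third block now gives $q(e,s)=-q(e,s)$, which contradicts $\alpha\ne0$. ∎

*Proof of Theorem 4.* We first make Lemma 4 stable under changes of $f$, uniformly in $P$. Hardt's theorem [14] states that the target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a topologically trivial bundle over each piece. Apply it to the projection of the family $\mathcal A_{P,f}$ onto the parameters $(P,f)$. Refine the partition so that on each piece $f$ is either always or never a regular value in the sense of Lemma 4.

The pieces are determined by the signs of finitely many polynomials in $(P,f)$. Let $D$ be the sum of their degrees, and let $f_1,f_2,\dots$ enumerate the grid $\{1,\dots,D+1\}^d$. No nonzero polynomial in $f$ of degree at most $D$ vanishes on the whole grid. By compactness, there is $r\in(0,1)$ such that each such polynomial is zero-free on one of the open balls $O_i$ of radius $r$ around $f_i$.

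For fixed $P$, apply this to the product of those defining polynomials that do not vanish identically in $f$. Some set $\{P\}\times O_i$ then lies in a single piece. Using Sard's theorem, we obtain:

$(\ast)$ *For every $P$ there is an index $i$ such that $f_i$ is a regular value and the family $\mathcal A_{P,f}$ is trivial over $O_i$.*

Now let $U$ be a union of translates, with disjoint closures, of the sets

$$U_i=\{\tau f_i+x:\ 0<\tau<1,\ \ x\perp f_i,\ \ 1<\|x\|<2\}.$$

On $U_i$ put $E=\|x\|$, $S=\tau$, $L=0$ and $M=f_if_i^\top$, so that $F=f_i$.

The image of $Z\cap U_i$ under the Lipschitz map $(\tau,\|x\|)$ has zero area. Hence $Z$ misses some sphere $\{\tau=\tau_i,\ \|x\|=\varrho_i\}$. Being closed, it also misses the shells

$$\Omega_i=\{\tau=\tau_i,\ \ \varrho_i-4\delta\le\|x\|\le\varrho_i+4\delta\}\subset U_i$$

for some $\delta>0$. Suppose that a GFINN has accuracy $\epsilon<\min(r,\delta)$ on $\bigcup_i\Omega_i$. Choose $i$ by $(\ast)$ for its matrices.

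For $f\in O_i$ we have $f\cdot f_i>0$, so every unit vector orthogonal to $f$ has a nonzero projection onto $f_i^\perp$. In particular, $\varphi=E_{\rm NN}|_{\Omega_i}-\varrho_i$ has no critical points as a function of $x$. We compute the degree of its gradient by an argument in the spirit of [15]. The sets

$$R_\pm=\{\|x\|\le\varrho_i-4\delta\}\cup\{\varphi\le\pm2\delta\}\subset f_i^\perp$$

are compact manifolds with boundary, and $R_-\subset\{\|x\|\le\varrho_i\}\subset R_+$. The gradient flow of $\varphi$ gives a deformation retraction of $R_+$ onto $R_-$. The inclusion of $R_-$ in $R_+$ is thus both a homotopy equivalence and null-homotopic, so $R_+$ is contractible. By Hopf's theorem, the outward normal on $\partial R_+$ has degree $\chi(R_+)=1$. Since $\nabla\varphi$ does not vanish on the shell, $\nabla\varphi/\|\nabla\varphi\|$ also has degree one on its inner sphere.

On that sphere, (4.3) defines a continuous map into the family $\mathcal A_{P,f}$ over $O_i$. By triviality, it can be deformed within the family into the fiber $\mathcal A_{P,f_i}$. The projection of $e$ onto $f_i^\perp$ never vanishes during the deformation, so the final $e$-component has degree one. This contradicts Lemma 4. ∎

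Two cases remain open. We do not know whether $(2,1)$ is locally universal for odd $d\ge5$, nor whether fewer than four matrices suffice in Theorem 2.

## 5. Examples

We apply the results to the three benchmarks of [1], all of which were run with size $(5,4)$. The statements concern expressivity. We make no claim about the network widths required, or about whether training finds wrinkled solutions.

**Two gas containers.** Here $d=4$, the entropy is linear and the temperatures are positive, so both gradients are nonzero. The size $(5,4)$ is above both thresholds of Corollary 2. In Case 2b, the size $(2,1)$ already suffices near every non-equilibrium state, and it has only four scalar outputs.

**Thermoelastic double pendulum.** Here $d=10$, and both gradients are again nonzero. The Poisson matrix has rank eight, so no GFINN with $K_L=5$ approximates it. Moreover, $\rho=8$ is one short of the threshold for local universality in Case 2a, although this does not exclude particular systems. In Case 2b, Theorem 2 shows that the same size approximates the field, energy and entropy of every ten-dimensional system away from a surface. The surface can be chosen to miss all training and test trajectories. Theorem 3 shows that such agreement, however close, does not certify the learned gradients, from which temperatures and forces are computed.

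**Langevin equation.** The deterministic limit has $d=3$ and is covered by Theorem 1 and Corollary 1. The stochastic problem is not covered. Its noise covariance $2k_BM$ determines the friction matrix, so reproducing that covariance requires $K_M\ge\operatorname{rank}M$.

## References

1. Z. Zhang, Y. Shin, G. E. Karniadakis. GFINNs: GENERIC formalism informed neural networks for deterministic and stochastic dynamical systems. *Phil. Trans. R. Soc. A* 380 (2022). arXiv:2109.00092.
2. M. Grmela, H. C. Öttinger. Dynamics and thermodynamics of complex fluids. I. Development of a general formalism. *Phys. Rev. E* 56 (1997), 6620–6632.
3. Q. Hernández, A. Badías, D. González, F. Chinesta, E. Cueto. Structure-preserving neural networks. *J. Comput. Phys.* 426 (2021), 109950.
4. K. Lee, N. Trask, P. Stinis. Machine learning structure preserving brackets for forecasting irreversible processes. *NeurIPS* (2021). arXiv:2106.12619.
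5. A. Gruber, K. Lee, H. Lim, N. Park, N. Trask. Efficiently parameterized neural metriplectic systems. *ICLR* (2025). arXiv:2405.16305.
6. J. S. R. Park, S. W. Cheung, Y. Choi, Y. Shin. tLaSDI: Thermodynamics-informed latent space dynamics identification. arXiv:2403.05848 (2024).
7. J. S. R. Park, A. H. Hashim, S. W. Cheung, Y. Choi, Y. Shin. WGFINNs: Weak formulation-based GENERIC formalism informed neural networks. arXiv:2604.02601 (2026).
8. R. I. McLachlan, G. R. W. Quispel, N. Robidoux. Geometric integration using discrete gradients. *Phil. Trans. R. Soc. A* 357 (1999), 1021–1045.
9. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954), 383–396.
10. Y. Eliashberg, N. Mishachev. Wrinkling of smooth mappings and its applications. I. *Invent. Math.* 130 (1997), 345–369.
11. A. Chern, F. Knöppel, U. Pinkall, P. Schröder. Inside fluids: Clebsch maps for visualization and processing. *ACM Trans. Graph.* 36(4) (2017).
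12. K. Hornik, M. Stinchcombe, H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks* 3 (1990), 551–560.
13. B. G. Bodmann, N. Hammen. Stable phase retrieval with low-redundancy frames. *Adv. Comput. Math.* 41 (2015), 317–331.
14. R. M. Hardt. Semi-algebraic local-triviality in semi-algebraic mappings. *Amer. J. Math.* 102 (1980), 291–302.
15. H. Amann. A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.* 85 (1982), 591–595.
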